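# EXACT CONFIDENCE REGIONS FOR OPTIMAL SMOOTHING PARAMETERS AFTER A SMALL RANDOMIZATION OF GAUSSIAN DATA, AND FINITE-SAMPLE BOUNDS ON THE REGRET OF CROSS-VALIDATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cross-validation and its relatives aim at the smoothing parameters which minimize the squared error for the sample at hand. The known confidence intervals for this random target are asymptotic, and they require a regular signal. We give procedures which are valid for every signal and every sample size, when the errors are Gaussian with known variance.

We move the data at random, by at most a prescribed distance, along the derivatives of the fitted curve. We then construct a confidence region for the parameters which are optimal for the moved data. Its conditional coverage is exactly the nominal one when the optimum is interior, and is at least the nominal one otherwise. The estimators may be nonlinear and may have several parameters, provided they are smooth in the parameters and Lipschitz in the data. For linear smoothers we deduce a finite-sample region for the optimum of the original data, and a finite-sample bound on the regret of any selector.

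Under regularity conditions, which we verify for kernel regression with a global or a local bandwidth, these guarantees cost nothing asymptotically. The randomization leaves the loss unchanged to first order, and both regions have the size given by the limit law of the error of Mallows' selector. For one parameter, the regret bound for that selector is also asymptotically exact.

Key words: $C_L$ criterion, Conditional inference, Coverage probability, Cross-validation, Kernel regression, Local bandwidth, Randomization, Smoothing spline.

## 1. Introduction

Smoothing parameters are commonly chosen by cross-validation, by GCV (Craven and Wahba 1979) or by the $C_L$ criterion (Mallows 1973). These choices can be far from the parameters which minimize the realized error. A user therefore wants to know which parameters could be the best ones for the data at hand, and how much has been lost by missing them.

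Härdle, Hall and Marron (1988), hereafter HHM, found the limit law of the error of these selectors in kernel regression. Nychka (1991) proposed bootstrap intervals for the best parameter. Girard (2010) showed that repeated randomized GCV choices estimate the scale of the limit law and the expected excess loss. He also proposed, as a subject for further study, confidence regions for a vector of parameters.

These methods are justified asymptotically, for a signal whose risk curve has a single, locally quadratic minimum. Yet an assessment of accuracy is most needed when the risk may be flat or multimodal. We show that, for Gaussian errors, no condition on the signal is needed.

### 1.1. Background and definitions

We observe

$$y=m+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I_n),$$

where $m\in\mathbb R^n$ is arbitrary and the known variance has been scaled to one. The estimators are $A_t(y)$, where $t$ ranges over a compact box $H\subset\mathbb R^d$ with nonempty interior. Typically $t$ is a vector of log-bandwidths. Let $H^+=H+[-1,1]^d$. We assume throughout:

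**(S)** For each $x\in\mathbb R^n$, the map $t\mapsto A_t(x)$ is $C^\infty$ near $H^+$. Each derivative $\partial_t^\nu A_t$, $|\nu|\ge0$, is Lipschitz in $x$, uniformly over $t\in H^+$.

This covers splines and ridge regression with one or several penalties, smooth kernels, and smooth nonlinear shrinkage rules.

Let $U$ be a diagonal matrix of weights in $[0,1]$, and put $\|x\|_U^2=x^TUx$. The loss and the risk are

$$\Delta(t)=\|A_t(y)-m\|_U^2,\qquad M(t)=E\Delta(t).$$

We omit the customary factor $n^{-1}$. Let $\hat t_0$ and $t_0$ minimize $\Delta$ and $M$ over $H$, with ties broken by a fixed measurable rule. The *regret* of a choice $\check t$ is $\Delta(\check t)-\Delta(\hat t_0)$. For linear smoothers, $\hat t$ denotes a minimizer of

$$\mathrm{CL}(t)=\|y-A_ty\|_U^2+2\operatorname{tr}UA_t .$$

For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. We shall use the following inequality (Bellec and Zhang 2021, Theorem 2.1 and (2.6)). For every Lipschitz map $F:\mathbb R^n\to\mathbb R^n$,

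$$E\big(\langle\varepsilon,F(y)\rangle-\operatorname{div}F(y)\big)^2\le E\|F(y)\|^2+E\|\nabla F(y)\|_F^2. \tag{1.1}$$

### 1.2. Outline of the results

Given $\delta>0$, Section 2 constructs randomized data $\tilde y$ with $\|\tilde y-y\|\le\delta$, and a region $\tilde{\mathcal C}\subset H$. For comparison, $\|\varepsilon\|$ is about $\sqrt n$. Let $\tilde t_0$ minimize

$$\tilde\Delta(t)=\|A_t(\tilde y)-m\|_U^2.$$

Section 3 proves that, for every $m$ and $n$,

$$P(\tilde t_0\in\tilde{\mathcal C}\mid\tilde y)=1-\alpha$$

when $\tilde t_0$ is interior to $H$. The coverage is at least $1-\alpha$ otherwise. No correction is needed for the search over $H$.

Section 4 gives an observable condition under which this region is close to a studentized score region. For splines and ridge regression with $U=I$, the condition holds for all signals once the smoother has enough degrees of freedom.

Section 5 returns to the original data. For linear smoothers it gives a region for $\hat t_0$ and a bound on the regret of any selector, again valid for every $m$ and $n$.

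Sections 6 and 7 treat regular problems, where a power of $\log n$ suffices for $\delta$. For a global kernel bandwidth, both regions are asymptotically as short as the interval one would obtain if the variance in the HHM limit law were known.

### 1.3. The underlying idea

This subsection is only motivation. Let $g$ be a vector field, draw $s$ uniformly from a small interval, and define $\tilde y$ *implicitly* by $y=\tilde y+sg(\tilde y)$. Given $\tilde y$, the density of $s$ is proportional to

$$\exp\big(-\tfrac12\|\tilde y+sg(\tilde y)-m\|^2\big)\det\big(I+s\nabla g(\tilde y)\big).$$

It depends on $m$ only through $\langle m,g(\tilde y)\rangle$. If $g=U\partial_tA_t$, this is the only unknown in the slope $\tilde\Delta'(t)$. The first derivative of the log-determinant gives the trace term of $C_L$, and the second gives a correction to its variance.

The slope must be tested at $\tilde t_0$, and the corresponding direction depends on the unknown $m$. So a single randomization must serve the whole continuum of directions. It must also be small, and yet informative in each direction, whatever the size of the signal. Once this is achieved, conditioning on $\tilde y$ makes the random optimum a fixed parameter, and tests can be inverted.

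### 1.4. Comparison with other approaches

Kneip (1994) proved finite-sample oracle inequalities for ordered linear smoothers. They bound the regret at the order $M(t_0)^{1/2}$, whereas its order in regular problems is one. Bellec and Zhang (2021) estimate the mean squared error of Stein's (1981) risk estimate for given estimators, which does not account for evaluation at the random optimum. Lei (2020) gives asymptotic confidence sets for finitely many candidates under i.i.d. sampling.

Exactness alone can be obtained by additive randomization, or data fission (Tian and Taylor 2018, Rasines and Young 2023, Leiner et al. 2025). One fits to $y+\tau w$ and validates on $y-w/\tau$, where $w$ is simulated white noise. This multiplies the variance part of the risk by $1+\tau^2$, and the validation variance by $1+\tau^{-2}$. So either the fit is degraded to first order, or the standard error becomes of a larger order. Our construction avoids both losses.

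Several ingredients have precedents.

- Yang et al. (2016) obtain exact inference along the direction of a projection of $y$ from a conditional density with a Jacobian factor.
- Such changes of variables appear in Ramer (1974) and, for randomized convex programs, in Tian Harris et al. (2016).
- Lemma 3.1 uses reversibility in the manner of Besag and Clifford (1989).
- Section 5 spends a small error probability on nuisance terms, as in Berger and Boos (1994).

The idea of obtaining inference on $\hat t_0$ from a randomization is taken from Girard (2010).

## 2. Construction of the randomized data and of the region

### 2.1. One randomization for all parameter values

Partition $H$ into a regular grid of $J$ cells $H_j$ with sides at most one, with $J$ as small as possible. Let $o_j$ be their centers. Fix a $C^\infty$ function $\psi$ which is supported in $(-1,1)^d$ and equals one on $[-\frac12,\frac12]^d$. For $l\in\mathbb Z^d$ put

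$$\varphi_l(\theta)=\cos(\pi l^T\theta)+\sin(\pi l^T\theta),\qquad \langle l\rangle=(1+\pi^2|l|^2)^{1/2}.$$

The $\varphi_l$ form an orthonormal basis for the uniform law on $[-1,1]^d$. For $k=(j,a,l)$, with $1\le j\le J$ and $1\le a\le d$, define

$$g_k(x)=2^{-d}\int_{[-1,1]^d}\varphi_l(\theta)\Big(1-\sum_b\partial_{\theta_b}^2\Big)^{d+1}\big[\psi(\theta)\,U\partial_aA_{o_j+\theta}(x)\big]\,d\theta, \tag{2.1}$$

$$c_k(t)=1\{t\in H_j\}\,\langle l\rangle^{-2d-2}\varphi_l(t-o_j)\,\mathbf e_a .$$

Here $\partial_a=\partial/\partial t_a$, and $\mathbf e_a$ is the $a$th unit vector of $\mathbb R^d$. Integration by parts and Fourier inversion give

$$U\sum_as_a\partial_aA_t(x)=\sum_k\big(c_k(t)^Ts\big)\,g_k(x),\qquad t\in H,\ s\in\mathbb R^d. \tag{2.2}$$

Take weights $w_k$ proportional to $\langle l\rangle^{-d-1}$, with $\sum_kw_k=1$. Then

$$|c_k|\le CJ^2w_k^2,\qquad \sum_k|c_k|\le C,\qquad \sum_k\frac{|c_k|+\|\nabla c_k\|}{\sqrt{w_k}}\le C\sqrt J. \tag{2.3}$$

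The constant $C$ depends only on $d$ and $\psi$, and $c_k$ is differentiated within cells. For $k=(j,a,l)$, formula (2.1) also gives $\|g_k(x)\|\le CN_j(x)$, where

$$N_j(x)=\max\big\{\|U\partial^\nu A_t(x)\|:\ 1\le|\nu|\le2d+3,\ |t-o_j|_\infty\le1\big\}.$$

By (S), $L=\max\{1,\sup_k\operatorname{Lip}(g_k)\}$ is finite.

Choose $\delta>0$ and $0<\eta\le\frac12$, and set $\kappa=L\delta/\eta$. Draw independent $\xi_k$, uniform on $[-1,1]$ and independent of $y$. Put

$$\Phi_\xi(x)=\delta\sum_kw_k\xi_k\frac{g_k(x)}{S_k(x)},\qquad S_k(x)=\big(\|g_k(x)\|^2+\kappa^2\big)^{1/2}.$$

The map $x\mapsto x/(\|x\|^2+\kappa^2)^{1/2}$ is bounded by one and is $\kappa^{-1}$-Lipschitz. Hence $\|\Phi_\xi\|\le\delta$ and $\operatorname{Lip}(\Phi_\xi)\le\eta$ for every $\xi$ in the cube $\mathcal Q=\prod_k[-1,1]$.

We define $\tilde y$ as the unique solution of

$$y=\tilde y+\Phi_\xi(\tilde y). \tag{2.4}$$

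Then $\|\tilde y-y\|\le\delta$, and so $|\tilde\Delta(t)^{1/2}-\Delta(t)^{1/2}|\le\delta\operatorname{Lip}(A_t)$ for all $t$.

For fixed $\xi$, the correspondence (2.4) is bi-Lipschitz. By Rademacher's theorem, all the $g_k$ are almost surely differentiable at $\tilde y$. Dominated convergence then permits termwise differentiation in $x$ of (2.2) and of $\Phi_\xi$ at that point. The Jacobian of $y\mapsto\tilde y$ is

$$R=(I+\nabla\Phi_\xi(\tilde y))^{-1},\qquad\text{and}\qquad \|R-I\|\le2\eta.$$

### 2.2. The region

Fix $t\in H$. Let $v$ be the $n\times d$ matrix with columns $v_a=U\partial_aA_t(\tilde y)$. Define a linear map $E_t:\mathbb R^d\to\ell^1$ by

$$(E_ts)_k=\frac{S_k(\tilde y)\,c_k(t)^Ts}{\delta w_k}.$$

Its values are summable by (2.3), and the coordinates with $l=0$ show that it is injective. By (2.2),

$$\Phi_{\xi+E_ts}(\tilde y)=\Phi_\xi(\tilde y)+vs,\qquad \nabla\Phi_{\xi+E_ts}(\tilde y)=\nabla\Phi_\xi(\tilde y)+P(s),$$

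where, with all terms evaluated at $\tilde y$,

$$P(s)=\sum_as_aP_a=\sum_k\big(c_k(t)^Ts\big)\big(I-g_kg_k^T/S_k^2\big)\nabla g_k . \tag{2.5}$$

Let $T=\{s:\xi+E_ts\in\mathcal Q\}$, which is a compact convex set. Let $\gamma\in\mathbb R^d$ be a candidate value of $\nabla\tilde\Delta(t)$. For $s\in T$ define

$$Q(s)=2\langle y-A_t(\tilde y),vs\rangle+\gamma^Ts+\|vs\|^2,\qquad p(s)=e^{-Q(s)/2}\det\big(I+P(s)R\big). \tag{2.6}$$

Note that $p(0)=1$. Let $\omega$ be an independent uniform variable on $[0,1]$, which serves only to break ties. Put

$$\Pi_t(\gamma)=\frac{\int_Tp(s)\big[1\{p(s)<1\}+\omega1\{p(s)=1\}\big]\,ds}{\int_Tp(s)\,ds}. \tag{2.7}$$

A function minimized over $H$ at $t$ has its gradient in the cone

$$\Gamma_t=\{\gamma:\ \gamma^T(t'-t)\ge0\text{ for all }t'\in H\}.$$

This cone is $\{0\}$ when $t$ is interior. For $0<\alpha<1$, our region is

$$\tilde{\mathcal C}=\{t\in H:\ \Pi_t(\gamma)>\alpha\text{ for some }\gamma\in\Gamma_t\}.$$

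## 3. The coverage is exact for every signal

Let $\mu$ be the product uniform law on $\mathcal Q$.

**Lemma 3.1.** *Let $E_*:\mathbb R^d\to\ell^1$ be a fixed injective linear map. Let $\xi$ have a bounded density $q$ with respect to $\mu$, such that $s\mapsto q(\xi+E_*s)$ is continuous at zero whenever $q(\xi)>0$. Put $T=\{s:\xi+E_*s\in\mathcal Q\}$ and $p(s)=q(\xi+E_*s)/q(\xi)$. Then the ratio (2.7) is almost surely well defined and is uniform on $[0,1]$.*

Proof: The $\mu$-probability that $T$ does not contain $[-r,r]^d$ is at most $r\sum_a\|E_*\mathbf e_a\|_1$. So $T$ is almost surely a neighborhood of zero. Hence

$$Z(\xi)=\int_Tq(\xi+E_*s)\,ds$$

is almost surely positive and finite. It is constant on each slice $\mathcal Q\cap(\xi+E_*\mathbb R^d)$.

For $e\in\ell^1$, the sets $\mathcal Q\cap(\mathcal Q-e)$ and $\mathcal Q\cap(\mathcal Q+e)$ are products of intervals. Both have $\mu$-measure $\prod_k(1-|e_k|/2)_+$, and translation by $e$ carries the restriction of $\mu$ to the first onto its restriction to the second. Therefore the measure

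$$1\{\xi+E_*s\in\mathcal Q\}\,\mu(d\xi)\,ds$$

is invariant under the involution $(\xi,s)\mapsto(\xi+E_*s,-s)$.

Given $\xi$, draw $s\in T$ with density $q(\xi+E_*s)/Z(\xi)$, and let $\xi^*=\xi+E_*s$. With respect to the invariant measure, $(\xi,s)$ has density $q(\xi)q(\xi+E_*s)/Z(\xi)$. This density is also invariant, so $\xi^*$ and $\xi$ have the same law.

Given $\xi$, the ratio (2.7) computed at $\xi^*$ is the randomized probability integral transform of $q(\xi^*)$. It is therefore uniform, and so is the ratio computed at $\xi$. ■

**Theorem 3.2.** *Assume (S). For every $n$, $m\in\mathbb R^n$, $\delta>0$ and $0<\eta\le\frac12$, the variable*

$$\Pi_{\tilde t_0}\big(\nabla\tilde\Delta(\tilde t_0)\big)$$

*is uniform on $[0,1]$ and independent of $\tilde y$. Consequently, almost surely,*

$$P(\tilde t_0\in\tilde{\mathcal C}\mid\tilde y)\ge1-\alpha,$$

*with equality whenever $\tilde t_0$ is interior to $H$.*

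Proof: Apply the change of variables formula to (2.4) for each fixed $\xi$. With respect to $dx\,\mu(d\xi)$, the pair $(\tilde y,\xi)$ has density

$$(2\pi)^{-n/2}\exp\big(-\tfrac12\|x+\Phi_\xi(x)-m\|^2\big)\det\big(I+\nabla\Phi_\xi(x)\big). \tag{3.1}$$

The determinant is positive because $\|\nabla\Phi_\xi\|\le\frac12$.

Condition on $\tilde y$. Then $t=\tilde t_0$, $\gamma=\nabla\tilde\Delta(t)$, $v$ and $E_t$ are fixed. The conditional density $q$ of $\xi$ is proportional to (3.1). Since $\gamma=2v^T(A_t(\tilde y)-m)$, we have

$$Q(s)=\|y+vs-m\|^2-\|y-m\|^2. \tag{3.2}$$

Also $I+\nabla\Phi_{\xi+E_ts}=(I+P(s)R)(I+\nabla\Phi_\xi)$. Hence the function $p$ in (2.6) equals $q(\xi+E_ts)/q(\xi)$, and Lemma 3.1 gives the first assertion.

The second follows because $\gamma\in\Gamma_t$, and $\Gamma_t=\{0\}$ at an interior point. ■

## 4. The exact region is close to a studentized score region

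Let $G_a$ be the Jacobian of $U\partial_aA_t$ at $\tilde y$. Define

$$\partial_a\widetilde{\mathrm{CL}}(t)=2\langle A_t(\tilde y)-y,v_a\rangle+2\operatorname{tr}G_aR,\qquad [V_t]_{ab}=\langle v_a,v_b\rangle+\operatorname{tr}G_aG_b .$$

For linear smoothers, the first expression is the derivative of

$$\widetilde{\mathrm{CL}}(t)=\|y-A_t\tilde y\|_U^2+2\operatorname{tr}UA_tR.$$

This is Stein's criterion for the estimator $y\mapsto A_t\tilde y$, with $\xi$ held fixed.

**Lemma 4.1.** *Let $T_i\subset\mathbb R^d$ be convex sets containing balls centered at zero whose radii tend to infinity. Let $\ell_i$ be $C^2$ on $T_i$, with $\ell_i(0)=0$ and $\sup_{T_i}\|\nabla^2\ell_i+I\|\to0$. Then the ratio (2.7) for $p=e^{\ell_i}$ differs from $P(\chi_d^2\ge|\nabla\ell_i(0)|^2)$ by $o(1)$, uniformly in $\omega$.*

Proof: Put $b_i=\nabla\ell_i(0)$. For large $i$,

$$b_i^Ts-|s|^2\le\ell_i(s)\le b_i^Ts-|s|^2/4\quad\text{on }T_i.$$

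By passing to subsequences we may assume that $b_i\to b$ or that $|b_i|\to\infty$.

In the first case $\ell_i(s)\to b^Ts-|s|^2/2$. The limit is negative exactly when $|s-b|>|b|$, and it vanishes only on a null set. Dominated convergence gives the result.

In the second case the numerator of (2.7) is at most

$$\int\min\big(1,e^{|b_i||s|-|s|^2/4}\big)\,ds\le C(1+|b_i|)^d.$$

The denominator is at least $\int_{|s|\le1}e^{b_i^Ts-1}ds\ge ce^{|b_i|/2}$. So the ratio tends to zero. ■

**Theorem 4.2.** *Assume (S). For $\epsilon>0$ and $C_0\ge1$ there is $c>0$, depending only on $\epsilon,C_0,d,\psi$, with the following property. Suppose that $\eta\le c$ and $\delta\ge J^2/c$. Then, with probability at least $1-\epsilon$,*

$$\Big|\Pi_t(\gamma)-P\Big(\chi^2_d\ge\tfrac14\big|V_t^{-1/2}\big(\nabla\widetilde{\mathrm{CL}}(t)-\gamma\big)\big|^2\Big)\Big|\le\epsilon \tag{4.1}$$

*simultaneously for all $\gamma$, all $j$, and all $t\in H_j$ such that*

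$$\lambda_{\min}(V_t)\ge C_0^{-1}\Big(\kappa^2+N_j(\tilde y)^2+\sum_a\|G_a\|_F^2\Big). \tag{4.2}$$

*The probability inside (4.1) refers only to the $\chi^2_d$ variable.*

Proof: The event $\{|\xi_k|\le1-\epsilon w_k\text{ for all }k\}$ has probability at least $1-\epsilon$. We work on this event.

Let $N^2$ be the quantity in parentheses in (4.2). The eigenvalues of $V_t$ lie between $N^2/C_0$ and $CN^2$. Since $\kappa=L\delta/\eta$, we also have $L\le c^2N$.

If $c_k(t)\ne0$, then $S_k(\tilde y)\le CN$. By (2.3), $|(E_ts)_k|\le Ccw_kN|s|$. Hence $T$ contains the ball $\{s:N|s|\le\epsilon/(Cc)\}$.

Put $\ell=\log p$ and $R_s=(I+\nabla\Phi_{\xi+E_ts}(\tilde y))^{-1}$. Throughout $T$ we have $\|R_s-I\|\le2\eta$ and

$$-\partial_a\partial_b\ell(s)=\langle v_a,v_b\rangle+\operatorname{tr}(P_aR_sP_bR_s).$$

By (2.2) and (2.5), $P_a-G_a$ is a sum of rank-one matrices whose norms add up to at most $L\sum_k|c_k|\le CL$. Therefore

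$$\sup_T\|\nabla^2\ell+V_t\|\le C(\eta N^2+LN)\le CcN^2,$$

$$\big|\nabla\ell(0)-\tfrac12\big(\nabla\widetilde{\mathrm{CL}}(t)-\gamma\big)\big|\le CL\le CcN.$$

The substitution $s=V_t^{-1/2}s'$ leaves (2.7) unchanged. After this substitution, Lemma 4.1 applies along any sequence of instances with $c\to0$. Since $b\mapsto P(\chi^2_d\ge|b|^2)$ is uniformly continuous, (4.1) holds when $c$ is small enough. ■

**Corollary 4.3.** *Let $d=1$ and $U=I$. Let $A_t$ be symmetric, with fixed eigenvectors and eigenvalues $(1+e^t\lambda_i)^{-1}$, where $\lambda_i\in[0,\infty]$, as for smoothing splines and ridge regression. Then $L$ is bounded by a constant depending only on $\psi$. Moreover (4.2) holds for all data, with such a constant $C_0$, whenever $\operatorname{tr}A_t^2(I-A_t)^2\ge\kappa^2$.*

Proof: Each eigenvalue satisfies $a'=-a(1-a)$. Hence $|a^{(i)}|\le C_i|a'|$ for $i\ge1$, and $|a'(t')|\le e^{|t'-t|}|a'(t)|$. This bounds $L$ and gives $N_j(\tilde y)\le C\|A_t'\tilde y\|$ for $t\in H_j$. Finally,

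$$V_t=\|A_t'\tilde y\|^2+\|A_t'\|_F^2,\qquad \|A'_t\|_F^2=\operatorname{tr}A_t^2(I-A_t)^2.\qquad■$$

## 5. Returning to the original data, and bounding the regret

In this section the smoothers are linear, so that $g_k(x)=B_kx$ for matrices $B_k$. The tests of Section 2 leave the following set of possible errors in the gradient of the criterion:

$$\mathcal D=\big\{\gamma-\nabla\widetilde{\mathrm{CL}}(t):\ t\in H,\ \gamma\in\Gamma_t,\ \Pi_t(\gamma)>\alpha\big\}.$$

We enlarge it to allow for the passage from $\tilde y$ to $y$, and from $\tilde t_0$ to other parameter values. Fix $0<\beta<1$, and put

$$\hat\sigma_k^2=\|B_ky\|^2+\|B_k\|_F^2,\qquad \tilde\sigma_k^2=L^2\delta^2+4\eta^2\|B_k\|_F^2,$$

$$b_1(t)=2\sum_k\|\nabla c_k(t)\|\,\hat\sigma_k\sqrt{\frac8{\beta w_k}},\qquad b_2(t)=2\sum_k|c_k(t)|\,\tilde\sigma_k\sqrt{\frac2{\beta w_k}},$$

$$b(t)=\sup_{t'\in\tilde{\mathcal C}}\Big\{b_2(t')+\int_{[t',t]}b_1\Big\}.$$

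Integrals over segments are with respect to length. Define

$$\hat{\mathcal C}=\big\{t\in H:\ \operatorname{dist}\big(\nabla\mathrm{CL}(t)+\mathcal D,\ \Gamma_t\big)\le b(t)\big\},$$

$$\hat B(\check t)=\sup_{t\in\hat{\mathcal C}}\Big\{\mathrm{CL}(\check t)-\mathrm{CL}(t)+\sup_{e\in\mathcal D}e^T(\check t-t)+\int_{[t,\check t]}b\Big\}.$$

If $\tilde{\mathcal C}$ is empty, take $\hat{\mathcal C}=H$ and $\hat B=\infty$. All these quantities are observable.

**Theorem 5.1.** *Let the smoothers be linear and satisfy (S). For every $n$ and $m$, with probability at least $1-\alpha-\beta$,*

$$\hat t_0\in\hat{\mathcal C}\qquad\text{and}\qquad \Delta(\check t)-\Delta(\hat t_0)\le\hat B(\check t)\ \text{ for all }\check t\in H.$$

*In particular, the bound applies to the $C_L$, GCV and leave-one-out choices.*

Proof: Put

$$\zeta_k=\langle\varepsilon,B_ky\rangle-\operatorname{tr}B_k,\qquad \tilde\zeta_k=\langle\varepsilon,B_k\tilde y\rangle-\operatorname{tr}B_kR .$$

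By (2.2),

$$\Theta:=\nabla\Delta-\nabla\mathrm{CL}=2\sum_kc_k\zeta_k,\qquad \tilde\Theta:=\nabla\tilde\Delta-\nabla\widetilde{\mathrm{CL}}=2\sum_kc_k\tilde\zeta_k .$$

Terms with $B_k=0$ vanish and can be ignored.

Let $F=B_ky/\hat\sigma_k$. Then $\nabla F=(I-FF^T)B_k/\hat\sigma_k$, so that $\|F\|^2+\|\nabla F\|_F^2\le1$. Moreover

$$\langle\varepsilon,F\rangle-\operatorname{div}F=\frac{\zeta_k}{\hat\sigma_k}+\frac{F^TB_kF}{\hat\sigma_k},$$

and the last term is at most one in absolute value. By (1.1), $E(\zeta_k/\hat\sigma_k)^2\le4$.

Next fix $\xi$ and let $F=B_k(y-\tilde y)$. Then $\|F\|\le L\delta$ and $\nabla F=B_k(I-R)$. By (1.1), $E(\zeta_k-\tilde\zeta_k)^2\le\tilde\sigma_k^2$.

Chebyshev's inequality and $\sum_kw_k=1$ now show that, with probability at least $1-\beta$,

$$|\zeta_k|\le\hat\sigma_k\sqrt{8/(\beta w_k)}\quad\text{and}\quad |\zeta_k-\tilde\zeta_k|\le\tilde\sigma_k\sqrt{2/(\beta w_k)}\quad\text{for all }k.$$

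On this event $\|\nabla\Theta\|\le b_1$ and $|\Theta-\tilde\Theta|\le b_2$ throughout $H$.

By Theorem 3.2, with probability at least $1-\alpha$ we have both $\tilde t_0\in\tilde{\mathcal C}$ and $\tilde\Theta(\tilde t_0)\in\mathcal D$. The function $\Theta$ is smooth on all of $H$. So on the intersection of the two events,

$$|\Theta(t)-\tilde\Theta(\tilde t_0)|\le b(t)\quad\text{for all }t\in H.$$

Since $\nabla\mathrm{CL}(\hat t_0)+\Theta(\hat t_0)\in\Gamma_{\hat t_0}$, this gives $\hat t_0\in\hat{\mathcal C}$. Integrating $\nabla\Delta=\nabla\mathrm{CL}+\Theta$ from $\hat t_0$ to $\check t$ gives the regret bound. ■

## 6. The guarantees cost nothing asymptotically in regular problems

Consider a sequence of problems with linear smoothers, with $d$ fixed and $\operatorname{diam}H=O(\log n)$. Put $M_0=M(t_0)$. Here $G_a=U\partial_aA_t$, and we let

$$[\bar V(t)]_{ab}=E\langle G_ay,G_by\rangle+\operatorname{tr}G_aG_b .$$

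We assume the following, with positive constants independent of $n$.

a) On $H^+$, $\|U^{1/2}\partial^\nu A_t\|\le C_\nu$ for all $\nu$, and
$$\|\partial^\nu A_tm\|_U^2+\|U^{1/2}\partial^\nu A_t\|_F^2\le C_\nu M(t)\quad\text{for }|\nu|\ge1.$$

b) $M_0\ge n^c$ for large $n$, and $\lambda_{\min}(\bar V(t))\ge cM(t)$ on $H$.

c) The point $t_0$ is at distance at least $c$ from the boundary of $H$, and on $H$
$$(t-t_0)^T\nabla M(t)\ge c\min\big(|t-t_0|,|t-t_0|^2\big)M(t).$$

These conditions concern only the size of the regions. Their validity does not depend on them.

Note that $J=O(\log^dn)$. Take

$$\delta=J^2\log n,\qquad \eta=(J\log n)^{-1},\qquad \beta=(\log n)^{-1}. \tag{6.1}$$

Let $\tilde t$ minimize $\widetilde{\mathrm{CL}}$, and put

$$\Lambda=\nabla^2M(t_0),\qquad \Sigma=4\Lambda^{-1}\bar V(t_0)\Lambda^{-1},\qquad \mathcal E=\{e:\ e^T\Sigma^{-1}e\le\chi^2_{d,1-\alpha}\}.$$

We write $\mathcal A\sim\mathcal E$ if, for every $\epsilon>0$, the inclusions $(1-\epsilon)\mathcal E\subset\mathcal A\subset(1+\epsilon)\mathcal E$ hold with probability tending to one.

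**Theorem 6.1.** *Under a), b), c) and (6.1):*

*(i) $\tilde\Delta(\tilde t)/\Delta(\hat t_0)\to1$ and $\Sigma^{-1/2}\{(\tilde t-\tilde t_0)-(\hat t-\hat t_0)\}\to0$, in probability.*

*(ii) $\tilde{\mathcal C}-\tilde t\sim\mathcal E$ and $\hat{\mathcal C}-\hat t\sim\mathcal E$.*

*(iii) $|\Sigma^{-1/2}(\hat t-\hat t_0)|^2\to\chi^2_d$ in law, and $P(\hat t_0\in\hat{\mathcal C})\to1-\alpha$.*

*(iv) $\hat B(\hat t)=\frac12\max_{e\in\mathcal E}e^T\Lambda e+o_P(1)=O_P(1)$. If $d=1$, then*

$$P\big(\Delta(\hat t)-\Delta(\hat t_0)\le\hat B(\hat t)\big)\to1-\alpha.$$

Proof: Inequalities between random quantities are understood to hold with probability tending to one.

Condition a) gives $|\partial^\nu M|+\|\partial^\nu\bar V\|\le C_\nu M$. In particular $M$ varies by a bounded factor on each unit cube. Letting $t\to t_0$ in c) then shows that the eigenvalues of $\Lambda$ are of order $M_0$. Those of $\Sigma$ are of order $M_0^{-1}$.

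*Step 1: uniform approximations.* Write $X=O^*(\sqrt M)$ if $\sup_{H^+}|X|/\sqrt M=O_P(\log^Cn)$ for some $C$. This holds whenever $E(\partial^\nu X)^2\le CM$ for $|\nu|\le d$. Indeed, Sobolev's inequality on $O(J)$ unit cubes covering $H^+$ then gives $E\sup(X^2/M)=O(J)$.

Let $r_t=A_ty-m$. By a), $U^{1/2}\partial^\nu r_t=h_\nu+W_\nu\varepsilon$, where $h_\nu$ and $W_\nu$ are deterministic and

$$\|W_\nu\|\le C,\qquad \|h_\nu\|^2+\|W_\nu\|_F^2\le CM.$$

The variance of $\langle\partial^\nu r_t,\partial^{\nu'}r_t\rangle_U$ is therefore at most

$$\|W_\nu^Th_{\nu'}+W_{\nu'}^Th_\nu\|^2+2\|W_\nu^TW_{\nu'}\|_F^2\le CM.$$

So each such product differs from its mean by $O^*(\sqrt M)$, and likewise with $U^2$ in place of $U$. In particular $\|\partial^\nu r_t\|_U^2\le CM$ uniformly.

Replacing $y$ by $\tilde y$ moves $U^{1/2}\partial^\nu r_t$ by at most $C\delta$. This changes the products by $O^*(\sqrt M)$. Finally, by (1.1), the derivatives of positive order of $\Delta-\mathrm{CL}$ and of $\tilde\Delta-\widetilde{\mathrm{CL}}$ have second moments at most $CM$.

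Hence, for each $F\in\{\Delta,\mathrm{CL},\tilde\Delta,\widetilde{\mathrm{CL}}\}$,

$$\nabla F-\nabla M,\quad\nabla^2F-\nabla^2M,\quad V_t-\bar V(t),\quad \Delta-M,\quad\tilde\Delta-M\quad\text{are all }O^*(\sqrt M). \tag{6.2}$$

*Step 2: the four minimizers.* Let $\mathcal I=\{t:|t-t_0|\le M_0^{-1/4}\}$. By c) and (6.2), when $|t-t_0|\ge M_0^{-1/4}$ the derivative of $F$ in the unit direction of $t-t_0$ is at least $cM_0^{1/4}\sqrt{M(t)}$. Elements of $\Gamma_t$ have a nonpositive component in that direction. Thus

$$\operatorname{dist}(\nabla F(t),\Gamma_t)\ge cM_0^{1/4}\sqrt{M(t)}\qquad\text{on }H\setminus\mathcal I. \tag{6.3}$$

Uniformly on $\mathcal I$,

$$\nabla^2F=\Lambda+O_P(M_0^{3/4}),\qquad V_t=\bar V(t_0)+O_P(M_0^{3/4}). \tag{6.4}$$

So $F$ has a unique minimizer, which is interior to $\mathcal I$. As $\nabla F(t_0)=O_P(\sqrt{M_0}\log^Cn)$ and $M_0\ge n^c$, this minimizer equals

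$$t_0-\Lambda^{-1}\nabla F(t_0)+o_P(M_0^{-1/2}).$$

Consequently $\hat t-\hat t_0=\Lambda^{-1}\Theta(t_0)+o_P(M_0^{-1/2})$, and the same holds for $\tilde t-\tilde t_0$ with $\tilde\Theta$. Applying (1.1) to $G_a(y-\tilde y)$ gives

$$E|\Theta(t_0)-\tilde\Theta(t_0)|^2\le C(\delta^2+\eta^2M_0)=o(M_0).$$

Together with (6.2), this proves (i).

*Step 3: the exact region.* By Step 1 and b), condition (4.2) holds at every $t\in H$ with a fixed $C_0$. Since $\eta\to0$ and $\delta/J^2\to\infty$, the left side of (4.1) tends to zero in probability, uniformly in $t$ and $\gamma$.

By (6.3), $\tilde{\mathcal C}\subset\mathcal I$, and there $\Gamma_t=\{0\}$. By (6.4), $\tilde{\mathcal C}-\tilde t\sim\mathcal E$.

If $|e|\le C\sqrt{M_0}$, the radial bound in Step 2 shows that $\widetilde{\mathrm{CL}}(t)+e^Tt$ attains its minimum over $\mathcal I$ in the interior. So every such $e$ is a value of $-\nabla\widetilde{\mathrm{CL}}$ on $\mathcal I$. With (4.1) and (6.4), this gives $\mathcal D\sim\Lambda\mathcal E$.

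*Step 4: the region for the original data.* If $k$ belongs to the cell of $t$, then (2.1) and Step 1 give

$$\hat\sigma_k\le C\sqrt{M(t)},\qquad \tilde\sigma_k\le C\big(\delta+\eta\sqrt{M(t)}\big).$$

By (2.3),

$$b_1\le C\sqrt{JM/\beta},\qquad b_2\le C\sqrt{J/\beta}\,\big(\delta+\eta\sqrt M\big).$$

Since $\eta\sqrt{J/\beta}\to0$ and $\tilde{\mathcal C}\subset\mathcal I$, we obtain $\sup_{\mathcal I}b=o_P(\sqrt{M_0})$.

By c), $M$ increases along rays from $t_0$. It follows that $b(t)\le\sqrt{M(t)}\log^Cn$ on all of $H$. Thus (6.3) gives $\hat{\mathcal C}\subset\mathcal I$. Then (6.4) and $\mathcal D\sim\Lambda\mathcal E$ give $\hat{\mathcal C}-\hat t\sim\mathcal E$. This proves (ii).

*Step 5: coverage and regret.* The point $\tilde t_0$ is interior with probability tending to one. By Theorem 3.2, $P(\tilde t_0\in\tilde{\mathcal C})\to1-\alpha$. This limit and (ii) hold for every $\alpha$, so

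$$|\Sigma^{-1/2}(\tilde t-\tilde t_0)|^2\to\chi_d^2\quad\text{in law}.$$

Now (i) and (ii) give (iii). Steps 3 and 4 also give

$$\hat B(\hat t)=\max_{e,e'\in\mathcal E}\big(e'^T\Lambda e-\tfrac12e^T\Lambda e\big)+o_P(1)=\tfrac12\max_{e\in\mathcal E}e^T\Lambda e+o_P(1).$$

For $d=1$ the leading term is $\frac12\Lambda\Sigma\,\chi^2_{1,1-\alpha}$, and $\Lambda\Sigma$ is of order one. By (6.4), the regret is $\frac12\Lambda(\hat t-\hat t_0)^2+o_P(1)$. So (iv) follows from (iii). ■

## 7. Kernel regression with a global or a local bandwidth

We take the design and estimator of Girard (2010, Section 2), and we allow the bandwidth to vary with location. The assumptions are as follows.

- The point $x_i$ is the $(i-\frac12)/n$ quantile of a positive density $f\in C^2[0,1]$.
- The signal is $m_i=m(x_i)$, with $m\in C^2[0,1]$.
- The weights are $U=\operatorname{diag}(u(x_i))$, where $0\le u\le1$ is $C^1$ with compact support in $(0,1)$.
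- The kernel $K$ is symmetric, $C^\infty$ and compactly supported, with $\int K=1$.
- The function $\rho=(\int x^2K)^2((mf)'')^2/f$ satisfies $\int\rho u>0$.

Let

$$[A_t]_{ij}=\frac1{nh_t(x_i)f(x_i)}K\Big(\frac{x_i-x_j}{h_t(x_i)}\Big),\qquad h_t(x)=\exp\sum_at_a\phi_a(x).$$

The $\phi_a$ are $C^1$, add up to one, and are linearly independent on $\{u>0\}$. The usual approximation to the risk is

$$M_*(t)=\int u\Big(\frac{\int K^2}{h_t}+\frac n4\rho h_t^4\Big).$$

**Corollary 7.1.** *In this setting, the conclusions of Theorem 6.1 hold in each of the following cases.*

*1. Global bandwidth: $d=1$, and $e^t$ ranges over $[n^{-1+\epsilon},n^{-\epsilon}]$ for some $0<\epsilon<1/5$.*

*2. Local bandwidth: $H=H_*-\frac15(\log n)(1,\dots,1)$ for a fixed box $H_*$, and the minimizer of $M_*$ is interior to $H$.*

*In the first case $\delta=O(\log^3n)$, and with $h_0=e^{t_0}$,*

$$h_0^2\,\Sigma=\frac{4h_0^3}{25\int u\int K^2}\Big(\frac{\int\rho u^2}{\int\rho u}+2\,\frac{\int u^2\int(xK')^2}{\int u\int K^2}\Big)(1+o(1)). \tag{7.1}$$

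Proof: Put $K_0=K$ and $K_{r+1}=-(xK_r)'$. These kernels are symmetric, with $\int K_r=0$ for $r\ge1$ and $\int x^2K_r=2^r\int x^2K$. Row $i$ of $\partial^\nu A_t$ is obtained by replacing $K$ with $K_{|\nu|}$ and multiplying by $\prod_a\phi_a(x_i)^{\nu_a}$.

In both cases $h_t\to0$ and $nh_t\to\infty$ uniformly, and $\max_xh_t/\min_xh_t$ is bounded. So the absolute row and column sums of $\partial^\nu A_t$ are bounded. This bounds the operator norms.

For a function $g$ of bounded variation, $|n^{-1}\sum_jg(x_j)-\int gf|\le n^{-1}\mathrm{TV}(g)$. Let $x_i$ lie in the support of $u$, and write $h=h_t(x_i)$. By this bound and Taylor's formula, the row with kernel $K_r$, applied to $m$, equals

$$1\{r=0\}\,m(x_i)+2^{r-1}h^2\Big(\int x^2K\Big)\frac{(mf)''}{f}(x_i)+o(h^2)+O\Big(\frac1{nh}\Big).$$

The inner product of the rows with kernels $K_r$ and $K_{r'}$ is

$$\frac{\int K_rK_{r'}+o(1)}{nhf(x_i)}.$$

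For $\operatorname{tr}G_aG_b$ we also use the symmetry of $K_1$, and the fact that $h_t(x_j)/h_t(x_i)\to1$ when $|x_i-x_j|=O(h)$. Summing over $i$ gives, uniformly on $H^+$,

$$\partial^\nu M=\partial^\nu M_*+o(M_*),\qquad \bar V_{ab}=\int\phi_a\phi_bu^2\Big(n\rho h_t^4+\frac{2\int K_1^2}{h_t}\Big)+o(M_*).$$

The same sums give the remaining bounds in a). Since $M_0$ is of order $n^{1/5}$, b) follows.

In both cases $\lambda_{\min}(\nabla^2M_*)\ge cM_*$, so the same bound holds for $M$ with a smaller $c$. Hence $t_0$ is within $o(1)$ of the minimizer of $M_*$. Integration along rays from $t_0$ then gives c).

In the first case, $nh_0^5\int\rho u\to\int u\int K^2$ and $h_0\Lambda\to5\int u\int K^2$. Integration by parts gives $\int K_1^2=\int(xK')^2$. Substituting in $\Sigma=4\bar V(t_0)/\Lambda^2$ gives (7.1). ■

Expression (7.1) is the asymptotic variance of the difference between the selected and the optimal bandwidth found by HHM and Girard (1998); see Girard (2010, Section 8.1). The regions attain the corresponding length without a pilot bandwidth or an estimate of $m''$.

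## 8. Discussion and further remarks

**Remark 8.1.** *Unknown variance.* Theorem 3.2 extends to $\varepsilon\sim\mathcal N(0,\sigma^2I)$ with $\sigma$ unknown, provided an independent $W\sim\sigma^2\chi^2_{n_0}$ with $n_0\ge2$ is available, for instance from replicates. In (2.6), replace $e^{-Q(s)/2}$ by

$$\big(1-Q(s)/W\big)^{n_0/2-1}\,1\{Q(s)<W\}.$$

For the proof, condition on $\tilde y$ and on $W_*=W+\|y-m\|^2$. The conditional density of $\xi$ is then proportional to

$$\big(W_*-\|\tilde y+\Phi_\xi(\tilde y)-m\|^2\big)^{n_0/2-1}\det\big(I+\nabla\Phi_\xi(\tilde y)\big)$$

where the first bracket is positive, and it is zero elsewhere. Apply (3.2) and Lemma 3.1. We have proved the results of Sections 4 to 7 only for known variance.

**Remark 8.2.** *Other selectors.* The definition of $\hat B$ gives

$$|\hat B(\check t)-\hat B(\hat t)|=o_P(1)\quad\text{whenever}\quad \check t-\hat t=o_P(M_0^{-1/2}),$$

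under the conditions of Theorem 6.1. The regret also changes by $o_P(1)$, by (6.4). So part (iv) of that theorem extends to every selector which is equivalent to $C_L$ in this second-order sense.

**Remark 8.3.** *Scope and limitations.* Exact coverage concerns the optimum for $\tilde y$. For the original data, the finite-sample statement is the inequality of Theorem 5.1. The two optima can differ by more than the width of either region, although by Theorem 6.1(i) the selector moves by asymptotically the same amount.

The asymptotic theory of HHM and Girard allows non-Gaussian errors, while our proofs use normality. Assumption (S) excludes discrete parameters and nonsmooth paths such as that of the lasso.

Our benchmark for size is the error of the $C_L$ choice. We do not claim that the regions are the shortest possible, since more efficient selectors exist for smoother signals (Hall and Johnstone 1992).

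**Remark 8.4.** *Tuning.* The choice (6.1) is made for the asymptotic proof, and its logarithmic factors are large at moderate $n$. Theorems 3.2 and 5.1 hold for all admissible $\delta$ and $\eta$. We have not studied numerically how best to choose them.
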